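\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{exform}{Example}

\newcommand{\ProofEnd}{\hfill$\Box$\medskip}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\begin{document}

\title{\bf Minimax Regret of Mixed-Integer Online Convex Optimization with First-Order Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized predictors and scoring systems are learning models in which some parameters must be integers. For such models, the known guarantees of gradient methods with rounding have an error floor, while treating each integer configuration as a bandit arm costs the square root of the number of configurations. We determine the minimax regret of this problem, up to a logarithmic factor, for a learner that plays only feasible points and observes the value and one subgradient of an adversarial convex loss. For every finite set of $N$ configurations with Helly number $h$, and every large horizon $T$, the regret lies between constant multiples of $\sqrt{hT}$ and $\sqrt{hT\log(eN/h)}$. Neither bound depends on the number of continuous variables. For $n$ integer variables in $[-R,R]$, the regret is therefore $\sqrt{2^nT}$ up to a factor $O(\sqrt{n\log(2R)})$, in place of $\sqrt{(2R+1)^nT}$. We also show that, unlike on convex domains, subgradients reduce the regret by a factor exponential in the dimension.
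\end{abstract}

\section{Introduction}\label{sec:intro}

Discrete parameters arise in machine learning for reasons of both hardware and interpretability. Low-precision weights make a predictor cheap to store and evaluate, and small integer coefficients allow a person to apply it by hand. When such a model is trained while in use, every model that is tried must itself satisfy the discrete constraints. The natural feedback is then the loss and a gradient at the model that was run.

Without discrete constraints, this is the setting of online convex optimization. Online gradient descent attains regret of order $\sqrt T$ in every dimension (Zinkevich, 2003). In this paper we consider the same problem over feasible sets of the form
\begin{equation}\label{eq:feasible}
\cX\;:=\;\{(w,v)\in K\;:\;w\in\cW\},
\end{equation}
where $K\subset\Real^n\times\Real^d$ is compact and convex and $\cW\subset\Real^n$ is a finite set of \emph{configurations}. An adversary fixes convex losses $f_1,\ldots,f_T$ on $K$, together with a subgradient $g_t(x)$ of $f_t$ at each $x\in\cX$. In round $t$, the learner picks a possibly random $X_t\in\cX$ and observes only $f_t(X_t)$ and $g_t(X_t)$. Its regret is
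\begin{equation}\label{eq:regret}
\cR_T\;:=\;\ex\sum_{t=1}^T f_t(X_t)\;-\;\min_{x\in\cX}\sum_{t=1}^T f_t(x).
\end{equation}
Two instances of this formulation will serve as running examples.

\begin{exform}\label{ex:quant}
\emph{Quantized Predictors.} A linear predictor has $n$ weights $w$ restricted to $\cW=\{-R,\ldots,R\}^n$, and $d$ further weights $v$ kept at full precision in a Euclidean ball. The loss $f_t$ is a convex loss on the $t$-th batch of data.
\ProofEnd
\end{exform}

\begin{exform}\label{ex:score}
\emph{Sparse Scoring Systems.} A scorecard assigns integer points to a few features and adds a real intercept; cf.\ Ustun and Rudin (2016). Here $\cW$ consists of the vectors in $\{-R,\ldots,R\}^n$ with at most $k$ nonzero entries.
\ProofEnd
\end{exform}

The usual approach to Example~\ref{ex:quant} rounds a real iterate and takes the gradient at the rounded point. Even for convex losses, the resulting guarantees contain an error that does not vanish with $T$ (Li et al., 2017). Regret of order $\sqrt T$ can be obtained by regarding each configuration as an arm of a bandit problem (Auer et al., 2002; Audibert and Bubeck, 2009), with one learner per arm for the continuous variables (Agarwal et al., 2017). This gives a bound of order $\sqrt{(2R+1)^nT}$ at best, since it makes no use of convexity across configurations. To our knowledge, no better $\sqrt T$ bound has been published for general convex losses. Polynomial dependence on $n$ is possible under stronger structure, such as submodularity or $L^\natural$-convexity (Hazan and Kale, 2012; Zhang et al., 2020; Yokoyama et al., 2024).

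Much more is known for a single fixed objective with an exact first-order oracle. There, the number of queries needed scales as $2^n$ times factors polynomial in $n$ and $d$ and logarithmic in $R$ (Basu and Oertel, 2017; Basu, 2023; Basu et al., 2023). The underlying cutting-plane methods permanently discard part of the feasible set after each query, which is not possible when the loss changes from round to round. Cheng et al.\ (2026) study the sample complexity of stochastic integer optimization, where access to the sampled losses is not limited to one query each. These results leave open whether the factor $2^n$ suffices in the online problem, and whether it can be combined with the dimension-free rate of gradient descent. We answer both questions affirmatively.

\subsection{Our Contributions.}

Theorem~\ref{thm:main} in Section~\ref{sec:helly} shows that the minimax regret is governed by the Helly number $h$ of $\cW$. For normalized losses and $N=|\cW|$, the regret is $O(\sqrt{hT\log(eN/h)})$ for all $T$, and it is $\Omega(\sqrt{hT})$ for all large $T$. The lower bound holds for every individual set $\cW$ with at least two points, and both constants are universal. Corollary~\ref{cor:stoch} gives the corresponding bounds for stochastic optimization.

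Section~\ref{sec:lattice} applies this result to Examples~\ref{ex:quant} and~\ref{ex:score}, whose Helly numbers are $2^n$ and $\binom nk2^k$. Theorem~\ref{thm:lattice} shows that the range $R$ affects the regret by at most a logarithmic factor. Proposition~\ref{prop:values} shows that subgradients are essential to this conclusion. On $\{-1,0,1\}^n$, a learner that sees only values has regret $\sqrt{3^nT}$ up to a polynomial in $n$, as against $\sqrt{2^nT}$ with subgradients. On convex domains, withholding subgradients costs only a polynomial factor in the dimension, up to logarithms (Bubeck et al., 2017; Bakhtiari et al., 2026).

Section~\ref{sec:algo} presents the algorithm. Its main step splits the current weights on $\cW$ into at most $h$ reweightings, each of whose means is itself a configuration. Playing these means incurs no rounding error, and a single subgradient then serves many configurations at once.

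Three limitations should be noted. Our upper and lower bounds match up to a constant when $N=O(h)$, but otherwise differ by the factor $\sqrt{\log(eN/h)}$. The lower bounds concern learners that query feasible points. Finally, the algorithm performs work polynomial in $N$ in each round, so our improvement is in regret and not in running time.

\medskip
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\ind{\cdot}$ for an indicator, and $[J]$ for $\{1,\ldots,J\}$. Logarithms are natural, and pmf abbreviates probability mass function. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

\section{Regret and the Helly Number}\label{sec:helly}

The main result of this section bounds the regret from both sides in terms of one geometric parameter of $\cW$. Both bounds come from \emph{hollow} subsets of $\cW$, defined below. Proposition~\ref{prop:reweight} contracts any distribution over configurations onto a hollow set, which limits the number of actions that must be explored at a time. In the other direction, any hollow set can host a bandit problem in which subgradients carry no information.

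We work under the following two assumptions.

\begin{assumption}\label{asm:set}
The set $\cW$ has $N<\infty$ elements. For each $w\in\cW$, the fiber $K_w:=\{v:(w,v)\in K\}$ is nonempty and has diameter at most $D$.
\end{assumption}

\begin{assumption}\label{asm:loss}
For every $t$ and every $x\in\cX$, we have $0\le f_t(x)\le1$, and the block of $g_t(x)$ corresponding to $v$ has norm at most $G$.
\end{assumption}

No bound is imposed on the subgradients in the discrete directions. By normalized losses we mean the case $GD\le1$, and we set $GD=0$ when $d=0$. Let $\cR_T^\ast$ denote the minimax value of~\eqref{eq:regret}, that is, the infimum over learners of the supremum over adversaries satisfying Assumption~\ref{asm:loss}.

Call $H\subseteq\cW$ \emph{hollow} if every point of $\cW\cap\conv H$ is a vertex of $\conv H$, and define
\[
h\;=\;h(\cW)\;:=\;\max\{|H|\;:\;H\subseteq\cW\text{ is hollow}\}.
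\]
This quantity is the Helly number of $\cW$ (Hoffman, 1979), although our proofs use only the definition just given.

Given a pmf $p$ on $\cW$, consider the following linear program in the variables $a(w,m)$, for $w,m\in\cW$:
\begin{subequations}\label{eq:lp}
\begin{align}
\min_{a\ge0}\quad&\sum_{w,m}a(w,m)\,\|m\|^2\label{eq:lp-obj}\\
\text{s.t.}\quad&\sum_m a(w,m)=p(w),\qquad w\in\cW;\label{eq:lp-marg}\\
&\sum_w a(w,m)\,(w-m)=0,\qquad m\in\cW.\label{eq:lp-mean}
\end{align}
\end{subequations}
Write $\pi(m):=\sum_wa(w,m)$ and, when $\pi(m)>0$, let $\nu_m:=a(\cdot,m)/\pi(m)$. The constraints say that $p=\sum_m\pi(m)\nu_m$ and that the reweighting $\nu_m$ has mean $m$. In the terminology of Elton and Hill (1992), $\pi$ is a fusion of $p$.

\begin{proposition}\label{prop:reweight}
The program~\eqref{eq:lp} has an optimal solution. For every optimal solution, the support of $\pi$ is hollow, and thus has at most $h$ points.
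\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:reweight}.}
The feasible region is compact and contains $a(w,m)=p(w)\ind{w=m}$, so an optimal solution exists. Let $H$ be the support of its marginal $\pi$. Suppose that some $m_0\in\cW\cap\conv H$ is not a vertex of $\conv H$. Write $m_0=\sum_m\lambda_m m$ as a convex combination of vertices, all of which belong to $H$ and differ from $m_0$.

Choose $\delta>0$ so small that $\delta\lambda_m\le\pi(m)$ for each such vertex $m$. Subtract $\delta\lambda_m\nu_m$ from the column $a(\cdot,m)$ for each $m$, and add $\delta\sum_m\lambda_m\nu_m$ to the column $a(\cdot,m_0)$. This preserves nonnegativity and~\eqref{eq:lp-marg}. It also preserves~\eqref{eq:lp-mean}, because each $\nu_m$ has mean $m$ and $\sum_m\lambda_m\nu_m$ has mean $m_0$. The objective changes by
\[
\delta\Big(\|m_0\|^2-\sum_m\lambda_m\|m\|^2\Big),
\]
which is negative by strict convexity. This contradicts optimality.
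\ProofEnd

Proposition~\ref{prop:reweight} plays the role that the centerpoint theorem plays for a fixed objective (Basu and Oertel, 2017). A centerpoint accounts for a $1/h$ fraction of the mass in each halfspace containing it. Here at most $h$ points account exactly for all of the mass.

Our lower bounds use the next lemma, a version of the standard bandit argument of Auer et al.\ (2002). Its proof is given in Appendix~\ref{app:needle}.

\begin{lemma}\label{lem:needle}
Let $J\ge2$, $\theta>0$ and $\epsilon=\frac1{50}\sqrt{J/T}$. Let $A_1,\ldots,A_J$ be disjoint nonempty subsets of $\cW$. Let $F_0,F_1,\ldots,F_J$ be convex functions on $\Real^n$ with $|F_s|\le1/4$ on $\cW$. Suppose that, for each $s\in[J]$,
\[
F_s(w)=F_0(w)-\epsilon\,\ind{w\in A_s}\quad\text{for all }w\in\cW,
\qquad\text{and}\qquad
\min_{\cW\setminus A_s}F_s\;\ge\;\min_{\cW}F_s+\theta\epsilon .
\]
Suppose further that either subgradients are not observed, or the same subgradient is reported for all $F_s$ at each point of $\cW$. Then there are i.i.d.\ offsets $\zeta_t\in[1/4,3/4]$ such that, for every learner, some $s\in[J]$ has the following property. Under the losses $f_t(w,v)=F_s(w)+\zeta_t$:
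\begin{itemize}
\item[(a)] with probability at least $1/6$, at most $3T/(2J)$ of the played configurations lie in $A_s$; and
\item[(b)] the expected regret is at least $\theta\sqrt{JT}/1200$.
\end{itemize}
\end{lemma}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\kappa:=2+\log(N/h)$. Under Assumptions~\ref{asm:set} and~\ref{asm:loss}, we have that
\begin{itemize}
\item[(i)] $\cR_T^\ast\;\le\;2\sqrt{e\,\kappa\,hT}+GD\sqrt{2hT}$ for every $T\ge1$, and
\item[(ii)] if $N\ge2$, then $\cR_T^\ast\;\ge\;\sqrt{hT}/1200$ for every $T\ge T_0$, where $T_0$ depends only on $\cW$.
\end{itemize}
\end{theorem}

Part~(i) is proved in Section~\ref{sec:algo}, once the algorithm has been described.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}(ii).}
A closest pair of points of $\cW$ is hollow, so $h\ge2$. Let $H$ be a hollow set of size $h$. We choose an affine function $\ell_z$ on $\Real^n$ for every $z\in\cW$, as follows.
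\begin{itemize}
\item If $z\in H$, then $z$ is a vertex of $\conv H$. We take $\ell_z(z)=0$ and $\ell_z<0$ on $H\setminus\{z\}$.
\item If $z\notin H$, then $z\notin\conv H$ by hollowness. We take $\ell_z(z)>0$ and $\ell_z<0$ on $H$.
\end{itemize}
These properties are unchanged when each $\ell_z$ is multiplied by a positive factor. By choosing the vector of factors outside finitely many hyperplanes, we ensure that no two of the functions take the same positive value at a point of $\cW$. After a common rescaling, we may also assume that $F_0:=\max_{z\in\cW}\ell_z$ is at most $1/4$ on $\cW$.

The function $F_0$ vanishes on $H$ and is positive on $\cW\setminus H$. At every $w\in\cW$, the maximum is attained by a unique index $i(w)$, and $i(z)=z$ for $z\in H$. Let $\Delta>0$ be the smallest gap, over $w\in\cW$, between the largest and the second largest of the values $\ell_z(w)$. Choose $T_0$ so that $\epsilon=\frac1{50}\sqrt{h/T}$ is smaller than $\min\{\Delta,1/4\}$ for $T\ge T_0$. For $s\in H$, define
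\begin{equation}\label{eq:hard}
F_s:=\max_z\big(\ell_z-\epsilon\,\ind{z=s}\big),\qquad A_s:=\{w\in\cW:i(w)=s\}.
\end{equation}
Since $\epsilon<\Delta$, the maximizing index at each $w\in\cW$ is still $i(w)$. Hence $F_s(w)=F_0(w)-\epsilon\ind{w\in A_s}$, and all of these functions have the same gradient $\nabla\ell_{i(w)}$ at $w$. Moreover, $F_s(s)=-\epsilon$, while $F_s\ge0$ on $\cW\setminus A_s$.

Lemma~\ref{lem:needle} therefore applies with $J=h$ and $\theta=1$. Its losses lie in $[0,1]$ on $\cX$ and do not depend on $v$, so they satisfy Assumption~\ref{asm:loss}. The regret bound holds on average over the offsets, and thus for some fixed sequence of offsets.
\ProofEnd

Every subset of $\{0,1\}^n$ is hollow. For binary variables with arbitrary side constraints we thus have $h=N$, and the two bounds agree up to a constant when the losses are normalized.

The theorem also covers stochastic optimization. Suppose that the $f_t$ are i.i.d.\ with mean $F$. A method makes one first-order query to each of $f_1,\ldots,f_T$ at feasible points, and then outputs $\hat x\in\cX$.

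\begin{corollary}\label{cor:stoch}
There is a method with $\ex F(\hat x)-\min_\cX F\le(2\sqrt{e\kappa}+\sqrt2\,GD)\sqrt{h/T}$. If $h\ge4$ and $T\ge T_0$, then every method has expected error at least $\sqrt{h/T}/425$ on some instance.
\end{corollary}

\noindent\textbf{Proof of Corollary~\ref{cor:stoch}.}
For the upper bound, run the algorithm of Section~\ref{sec:algo} and output a uniformly chosen $X_t$. The claim follows from $\ex f_t(X_t)=\ex F(X_t)$ and $\ex\min_\cX\sum_tf_t\le T\min_\cX F$.

For the lower bound, consider the learner with horizon $2T$ that makes the $T$ queries of the method and then plays $\hat x$ for $T$ rounds. Apply Lemma~\ref{lem:needle}(a) to the instances~\eqref{eq:hard} for this horizon. With probability at least $1/6$, at most $3T/h<T$ plays lie in $A_s$. On this event the configuration of $\hat x$ is outside $A_s$, so its error is at least $\epsilon=\frac1{50}\sqrt{h/(2T)}$. The expected error is thus at least $\epsilon/6\ge\sqrt{h/T}/425$.
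\ProofEnd

\section{Integer and Sparse Integer Models}\label{sec:lattice}

For integers $R\ge1$ and $1\le k\le n$, let $\cW_{n,k,R}$ be the set of vectors in $\{-R,\ldots,R\}^n$ with at most $k$ nonzero entries. This is the configuration set of Example~\ref{ex:score}, and the case $k=n$ is Example~\ref{ex:quant}. We first compute its Helly number. The value $2^n$ for the full lattice is due to Doignon (1973), Bell (1977) and Scarf (1977), and we use the classical parity argument.

\begin{lemma}\label{lem:helly}
If $k=n$ or $R\ge2$, then $h(\cW_{n,k,R})=\binom nk2^k$. Moreover, $h(C\cap\Ints^n)\le2^n$ for every bounded convex set $C$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:helly}.}
Label each $w\in\cW_{n,k,R}$ by a $k$-element set containing its support, together with the parities of its entries on that set. If two distinct points have the same label, then their midpoint belongs to $\cW_{n,k,R}$, so they cannot both lie in a hollow set. This gives the upper bound $\binom nk2^k$. The same argument with $k=n$ applies to $C\cap\Ints^n$.

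For the lower bound, $\{0,1\}^n$ is hollow when $k=n$. When $R\ge2$, let $H$ consist of the vectors with exactly $k$ nonzero entries, each equal to $1$ or $2$. A convex combination of points of $H$ with different supports has more than $k$ nonzero entries. A convex combination of points with a common support is integral only if these points coincide. Hence $H$ is hollow, and it has $\binom nk2^k$ elements.
\ProofEnd

\begin{theorem}\label{thm:lattice}
Let $\cW=\cW_{n,k,R}$ with $k=n$ or $R\ge2$, and let $GD\le1$. Then, for all sufficiently large $T$,
\[
\frac1{1200}\sqrt{\binom nk2^k\,T}\;\le\;\cR_T^\ast\;\le\;O\left(\sqrt{\binom nk2^k\,T\;k\log(2R)}\right).
\]
The upper bound holds for every $T$. When $k=n$, the lower bound holds for all $T\ge2^nn^2R^2$, and the upper bound remains valid for $\cW=C\cap\Ints^n$ with any convex $C\subseteq[-R,R]^n$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:lattice}.}
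We have $N\le\binom nk(2R+1)^k$, so Lemma~\ref{lem:helly} gives $\kappa\le2+k\log(R+1/2)$. Both displayed bounds then follow from Theorem~\ref{thm:main}. For $\cW=C\cap\Ints^n$, put $\bar N=(2R+1)^n$. The function $u\mapsto u(2+\log(\bar N/u))$ is increasing on $[1,\bar N]$, so $h\kappa\le2^n(2+n\log(R+1/2))$.

It remains to justify the explicit threshold for $k=n$. For $z\in\{0,1\}^n$, let
\[
\ell_z(w):=\frac1{4nR}\sum_{i=1}^n\Big((2z_i-1)\big(w_i-\tfrac12\big)-\tfrac12\Big),
\qquad
F_0(w):=\max_z\ell_z(w)=\frac1{4nR}\sum_{i=1}^n\Big(\big|w_i-\tfrac12\big|-\tfrac12\Big).
\]
Then $0\le F_0\le1/4$ on $\cW$, and $F_0(z)=\ell_z(z)=0$ for $z\in\{0,1\}^n$. At every integer point the maximizing index is unique, with gap at least $1/(4nR)$. For $T\ge2^nn^2R^2$ we have $\epsilon\le1/(50nR)$. The functions~\eqref{eq:hard} therefore satisfy the conditions of Lemma~\ref{lem:needle} with $J=2^n$ and $\theta=1$.
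\ProofEnd

In particular, a model with $n$ weights of $b$ bits each can be learned with regret $O(\sqrt{2^n\,nb\,T})$, whereas the bandit reduction gives $\sqrt{2^{nb}\,T}$.

Both parts of the feedback are needed for this rate. The instances~\eqref{eq:hard}, with $\epsilon$ held fixed, have identical subgradients. A learner that does not see values therefore suffers regret at least $\epsilon(1-1/h)T$ on one of them. The next result treats a learner that does not see subgradients.

\begin{proposition}\label{prop:values}
Let $\cW=\{-1,0,1\}^n$ and $T\ge n^23^n$. Every learner that observes only $f_t(X_t)$ has worst-case regret at least
\[
\frac{\sqrt{3^nT}}{1200\,(n+1)^{3/2}}.
\]
\end{proposition}

The proof appears in Appendix~\ref{app:values}. Regret $O(\sqrt{3^nT})$ is attainable on this set for arbitrary bounded losses when $d=0$ (Audibert and Bubeck, 2009). Convexity alone thus saves at most a polynomial factor, while convexity with subgradients reduces the regret to $O(\sqrt{n2^nT})$. Exponential lower bounds for exact comparison queries, over a larger class of functions, were obtained by Chirkov et al.\ (2019).

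\section{The Reweighting Algorithm}\label{sec:algo}

We now describe the algorithm that attains the bound in Theorem~\ref{thm:main}(i). It keeps a weight $p_t(w)$ and a continuous iterate $v_t(w)\in K_w$ for every configuration $w$.

Several of its components are standard. The weights use the Tsallis regularizer (Audibert and Bubeck, 2009; Abernethy et al., 2015), with the exponent tuned to $N/h$ as in Kale (2014). The importance weights have the form used for bandits with expert advice (Auer et al., 2002). Playing a transformed distribution while underestimating convex losses is the principle behind the kernel method of Bubeck et al.\ (2017). The proximal step on a truncated linear model follows Asi and Duchi (2019). The new component is the use of~\eqref{eq:lp} to decide what to play.

Set the parameters
\[
q=1-\frac1\kappa\in\Big[\frac12,1\Big),\qquad
\eta=\sqrt{\frac{\kappa N^{1-q}}{Th^q}},\qquad
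\gamma=\frac{D}{G\sqrt{2hT}},\qquad
\psi(p)=\frac{1-\sum_wp(w)^q}{1-q}.
\]
Initialize $L_0\equiv0$, and choose each $v_1(w)\in K_w$ arbitrarily.

\medskip
\noindent\textbf{Reweighting Algorithm.} For $t=1,\ldots,T$:
\begin{enumerate}
\item Let $p_t$ minimize $\langle p,L_{t-1}\rangle+\psi(p)/\eta$ over all pmfs $p$ on $\cW$.
\item Solve~\eqref{eq:lp} with $p=p_t$, obtaining $a_t$ and its marginal $\pi_t$.
\item Draw $M_t\sim\pi_t$, and play
\[
X_t=\sum_wp_t(w)\,r_t(w)\,\big(w,v_t(w)\big),\qquad\text{where}\quad r_t(w):=\frac{a_t(w,M_t)}{p_t(w)\,\pi_t(M_t)}.
\]
\item Form $\phi_t(x):=\max\{0,\;f_t(X_t)+\langle g_t(X_t),x-X_t\rangle\}$. For every $w$, update
\[
v_{t+1}(w)=\arg\min_{v\in K_w}\Big\{r_t(w)\,\phi_t(w,v)+\frac{\|v-v_t(w)\|^2}{2\gamma}\Big\}.
\]
\item Set $c_t(w)=r_t(w)\,\phi_t\big(w,v_{t+1}(w)\big)$ for every $w$, and let $L_t=L_{t-1}+c_t$.
\end{enumerate}

The partial derivatives of $\psi$ tend to $-\infty$ at zero, so every $p_t(w)$ is positive and $r_t$ is well defined. If $GD=0$, then $\phi_t$ is constant on each fiber. In that case we keep $v_t(w)$ fixed, and all terms involving $\gamma$ below are absent.

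The function $\phi_t$ is convex and is $G$-Lipschitz in $v$. By the subgradient inequality and Assumption~\ref{asm:loss}, it satisfies
\begin{equation}\label{eq:model}
\phi_t(X_t)=f_t(X_t)\qquad\text{and}\qquad0\le\phi_t\le f_t\le1\quad\text{on }\cX.
\end{equation}
In particular, $0\le c_t(w)\le r_t(w)$. We analyze the steps in turn, writing $\ex_t$ for the expectation over $M_t$ given the previous rounds.

\subsection{Sampling a Feasible Point in Steps 2 and 3.}

The coefficients $p_t(w)r_t(w)$ in Step 3 form the pmf $\nu_{M_t}$. Thus $X_t\in K$ by convexity, and its discrete part equals $M_t\in\cW$ by~\eqref{eq:lp-mean}. The played point is therefore feasible. Jensen's inequality and~\eqref{eq:model} give
\begin{equation}\label{eq:jensen}
f_t(X_t)\;\le\;\sum_wp_t(w)\,r_t(w)\,\phi_t\big(w,v_t(w)\big),
\end{equation}
with no rounding term. The next lemma shows that the variance of the importance weights is controlled by $h$ and not by $N$.

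\begin{lemma}\label{lem:variance}
We have $\ex_t\,r_t(w)=1$ for every $w$. Moreover, for every $\beta\in(0,1]$,
\[
\ex_t\sum_wp_t(w)^{2-\beta}\,r_t(w)^2\;\le\;h^\beta .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:variance}.}
We drop the index $t$ and let $m$ range over the support of $\pi$. By~\eqref{eq:lp-marg}, $\ex\,r(w)=\sum_ma(w,m)/p(w)=1$. Using first $a(w,m)\le p(w)$ and then $a(w,m)\le\pi(m)$, we obtain
\[
\ex\sum_wp(w)^{2-\beta}r(w)^2
=\sum_m\sum_w\frac{a(w,m)^2}{\pi(m)\,p(w)^\beta}
\le\sum_m\sum_w\frac{a(w,m)^{2-\beta}}{\pi(m)}
\le\sum_m\pi(m)^{1-\beta}.
\]
The last sum has at most $h$ terms by Proposition~\ref{prop:reweight}, so it is at most $h^\beta$ by concavity.
\ProofEnd

\subsection{Updating the Continuous Variables in Step 4.}

Lemma~\ref{lem:variance} controls $r_t(w)^2$ only on average over $w$, and the optimal configuration may have a much larger second moment. This is a familiar obstacle when combining learners under partial feedback, and it is usually met with increasing learning rates or explicit bonuses (Agarwal et al., 2017; Luo et al., 2022). Step 5 obtains a bonus of this kind by charging each configuration for its iterate \emph{after} the update, which keeps all charges nonnegative.

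\begin{lemma}\label{lem:prox}
For every $w\in\cW$ and every $v\in K_w$, we have
\begin{itemize}
\item[(a)] $r_t(w)\,\phi_t(w,v_t(w))\;\le\;c_t(w)+\gamma G^2r_t(w)^2$ for each $t$, and
\item[(b)] $\sum_{t=1}^Tc_t(w)\;\le\;\sum_{t=1}^Tr_t(w)f_t(w,v)+D^2/(2\gamma)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:prox}.}
We suppress the argument $w$. The objective in Step 4 is $(1/\gamma)$-strongly convex and is minimized over $K_w$ at $v_{t+1}$. Hence, for all $v\in K_w$,
\begin{equation}\label{eq:three}
c_t+\frac{\|v_{t+1}-v_t\|^2}{2\gamma}+\frac{\|v-v_{t+1}\|^2}{2\gamma}
\;\le\;r_t\phi_t(v)+\frac{\|v-v_t\|^2}{2\gamma}.
\end{equation}
Taking $v=v_t$ and using the Lipschitz property of $\phi_t$, we obtain
\[
\frac{\|v_{t+1}-v_t\|^2}{\gamma}\;\le\;r_t\phi_t(v_t)-c_t\;\le\;r_tG\,\|v_{t+1}-v_t\|.
\]
Thus $\|v_{t+1}-v_t\|\le\gamma r_tG$, and substituting this into the right-hand side proves~(a). For~(b), drop the second term of~\eqref{eq:three}, bound $\phi_t$ by $f_t$, and sum over $t$. The distances telescope, and $\|v-v_1\|\le D$.
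\ProofEnd

\subsection{Updating the Weights in Steps 1 and 5.}

The following estimate for the Tsallis regularizer is standard (Abernethy et al., 2015). We include its proof for completeness.

\begin{lemma}\label{lem:tsallis}
For every $w^\ast\in\cW$,
\[
\sum_{t=1}^T\langle p_t,c_t\rangle\;\le\;\sum_{t=1}^Tc_t(w^\ast)+\frac{N^{1-q}}{(1-q)\eta}+\frac\eta{2q}\sum_{t=1}^T\sum_wp_t(w)^{2-q}c_t(w)^2 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:tsallis}.}
Let $\Phi(L):=\min_p\{\langle p,L\rangle+\psi(p)/\eta\}$. Let $B$ be the Bregman divergence of the function $u\mapsto-u^q/(1-q)$, whose second derivative is $qu^{q-2}$. Since $p_t$ is an interior minimizer, every pmf $p$ satisfies
\[
\langle p,L_t\rangle+\frac{\psi(p)}\eta
=\Phi(L_{t-1})+\langle p_t,c_t\rangle+\sum_w\Big[\big(p(w)-p_t(w)\big)c_t(w)+\frac{B(p(w),p_t(w))}\eta\Big].
\]
If $p(w)\ge p_t(w)$, then the bracket is nonnegative because $c_t\ge0$. Otherwise, we have $B(p(w),p_t(w))\ge\frac q2p_t(w)^{q-2}(p(w)-p_t(w))^2$. Completing the square shows that the bracket is then at least $-\frac\eta{2q}p_t(w)^{2-q}c_t(w)^2$. Minimizing over $p$ yields
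\[
\langle p_t,c_t\rangle\le\Phi(L_t)-\Phi(L_{t-1})+\frac\eta{2q}\sum_wp_t(w)^{2-q}c_t(w)^2 .
\]
Now sum over $t$, and use $\Phi(L_T)\le L_T(w^\ast)$ and $\Phi(0)\ge-N^{1-q}/((1-q)\eta)$.
\ProofEnd

\noindent\textbf{Proof of Theorem~\ref{thm:main}(i).}
Fix $x^\ast=(w^\ast,v^\ast)\in\cX$. By~\eqref{eq:jensen} and Lemma~\ref{lem:prox}(a),
\[
f_t(X_t)\;\le\;\langle p_t,c_t\rangle+\gamma G^2\sum_wp_t(w)r_t(w)^2 .
\]
Sum over $t$, apply Lemma~\ref{lem:tsallis}, and then apply Lemma~\ref{lem:prox}(b). Since $c_t\le r_t$, $q\ge1/2$ and $1/(1-q)=\kappa$, we obtain
\begin{align*}
\sum_tf_t(X_t)\;\le\;&\sum_tr_t(w^\ast)f_t(x^\ast)+\frac{\kappa N^{1-q}}\eta+\eta\sum_t\sum_wp_t(w)^{2-q}r_t(w)^2\\
&+\frac{D^2}{2\gamma}+\gamma G^2\sum_t\sum_wp_t(w)r_t(w)^2 .
\end{align*}
Taking expectations and using Lemma~\ref{lem:variance} with $\beta=q$ and $\beta=1$ gives
\[
\ex\sum_tf_t(X_t)-\sum_tf_t(x^\ast)\;\le\;\frac{\kappa N^{1-q}}\eta+\eta Th^q+\frac{D^2}{2\gamma}+\gamma G^2hT .
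\]
With our choice of $\gamma$, the last two terms sum to $GD\sqrt{2hT}$. With our choice of $\eta$, the first two sum to $2\sqrt{\kappa\,hT\,(N/h)^{1/\kappa}}$. Finally, $(N/h)^{1/\kappa}\le e$ because $\kappa\ge\log(N/h)$.
\ProofEnd

\appendix

\section{The Bandit Lower Bound}\label{app:needle}

\noindent\textbf{Proof of Lemma~\ref{lem:needle}.}
Let the offsets have density $\rho(y)=4\cos^2(2\pi(y-1/2))$ on $[1/4,3/4]$, and zero elsewhere. (In this appendix, $\pi$ is the usual constant.) The function $\sqrt\rho$ is absolutely continuous on $\Real$, and its derivative has squared $L^2$ norm $4\pi^2$. Let $\rho_\epsilon$ be the density of $\zeta_t-\epsilon$. Then $\|\sqrt\rho-\sqrt{\rho_\epsilon}\|_{L^2}\le2\pi\epsilon$, so the affinity $\alpha:=\int\sqrt{\rho\rho_\epsilon}$ satisfies $1-\alpha\le2\pi^2\epsilon^2$. The total variation distance between the $j$-fold products of $\rho$ and $\rho_\epsilon$ is therefore at most
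\begin{equation}\label{eq:tv}
\sqrt{1-\alpha^{2j}}\;\le\;\sqrt{2j(1-\alpha)}\;\le\;2\pi\epsilon\sqrt j .
\end{equation}

For $s=0,\ldots,J$, let $\pr_s$ be the law of the interaction under the losses $F_s+\zeta_t$. Let $T_s$ count the rounds whose configuration lies in $A_s$, and put $\tau=3T/(2J)$. The sets $A_s$ are disjoint, so some $s\in[J]$ has expected count at most $T/J$ under $\pr_0$. For this $s$, Markov's inequality gives $\pr_0(T_s\le\tau)\ge1/3$.

The function $F_0$ and the reported subgradients, if any, do not depend on the instance. The feedback is thus equivalent to the observed value minus $F_0$ at the played configuration. We may generate these observations from two independent i.i.d.\ lists, one read when the configuration lies in $A_s$ and the other read otherwise. The laws $\pr_0$ and $\pr_s$ differ only in the density of the first list, which is $\rho$ or $\rho_\epsilon$, respectively. The event $\{T_s\le\tau\}$ is determined by the learner's internal randomness, the second list, and the first $\lfloor\tau\rfloor$ entries of the first list. By~\eqref{eq:tv},
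\[
\pr_s(T_s\le\tau)\;\ge\;\frac13-2\pi\epsilon\sqrt\tau\;=\;\frac13-\frac{2\pi\sqrt{3/2}}{50}\;>\;\frac16,
\]
which proves~(a).

The offsets cancel in the regret. Every round therefore contributes a nonnegative amount, and every round outside $A_s$ contributes at least $\theta\epsilon$. Since $J\ge2$, we have $T-\tau\ge T/4$. The expected regret is thus at least $\theta\epsilon T/24=\theta\sqrt{JT}/1200$, which proves~(b).
\ProofEnd

\section{Regret without Subgradients}\label{app:values}

\noindent\textbf{Proof of Proposition~\ref{prop:values}.}
We construct a convex function whose value at any one of about $3^n$ configurations can be lowered below all of its other values, with no change at any other configuration.

Choose $k$ to maximize $J:=\binom nk2^k$, which is the number of $s\in\cW$ with $\|s\|_1=k$. Then $k\ge1$, $J\ge2$, and $3^n/(n+1)\le J\le3^n$. Define
\[
u(j):=\frac1{k+1-j}\quad\text{for }j=0,\ldots,k,\qquad u(j):=1+\frac{j-k}2\quad\text{for integers }j>k,
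\]
and interpolate linearly. For $j<k$, the increments are
\[
u(j+1)-u(j)=\frac1{(k-j)(k+1-j)}.
\]
These increase to $1/2$, so $u$ is increasing and convex. Hence $U_0(x):=u(\|x\|_1)$ is convex on $\Real^n$.

Fix $s\in\cW$ with $\|s\|_1=k$, so that $U_0(s)=1$. We claim that every $z\in\cW\setminus\{s\}$ admits an affine function $\ell_z$ with
\[
\ell_z\le U_0\ \text{ on }\cW,\qquad\ell_z(z)=U_0(z),\qquad\ell_z(s)\le0 .
\]

Suppose first that $z_i\ne0$ and $z_i\ne s_i$ for some $i$. Take an affine function supporting $U_0$ at $z$, and add $z_ix_i-1$ to it. The added term is nonpositive on $\cW$, vanishes at $z$, and is at most $-1$ at $s$. This gives all three properties.

Otherwise, $z$ is obtained from $s$ by setting some entries to zero, and $j:=\|z\|_1<k$. Let $\sigma:=2z-s\in\{-1,0,1\}^n$, and define
\[
\ell_z(x):=u(j)+\big(u(j+1)-u(j)\big)\big(\langle\sigma,x\rangle-j\big).
\]
Since $\langle\sigma,x\rangle\le\|x\|_1$ and $u$ is increasing and convex, we have $\ell_z\le U_0$. Since $\langle\sigma,z\rangle=j$, we have $\ell_z(z)=U_0(z)$. Finally, $\langle\sigma,s\rangle=j-(k-j)$, and so
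\[
\ell_z(s)=\frac1{k+1-j}-\frac{k-j}{(k-j)(k+1-j)}=0 .
\]
This proves the claim.

The convex function $U_s:=\max\{0,\max_{z\ne s}\ell_z\}$ therefore vanishes at $s$. It agrees with $U_0$ on $\cW\setminus\{s\}$, where it is at least $1/(n+1)$. Put $\epsilon=\frac1{50}\sqrt{J/T}$, $F_0=\epsilon U_0$, $F_s=\epsilon U_s$ and $A_s=\{s\}$. For $T\ge n^23^n$ we have $\epsilon\le1/(50n)$, so on $\cW$ these functions lie between $0$ and $\epsilon(1+n/2)\le1/4$. Lemma~\ref{lem:needle}(b) with $\theta=1/(n+1)$ gives the stated bound.
\ProofEnd

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item J.~Abernethy, C.~Lee and A.~Tewari (2015). Fighting bandits with a new kind of smoothness. \emph{NeurIPS}.
\item A.~Agarwal, H.~Luo, B.~Neyshabur and R.~E.~Schapire (2017). Corralling a band of bandit algorithms. \emph{COLT}.
\item H.~Asi and J.~C.~Duchi (2019). Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM Journal on Optimization} 29.
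\item J.-Y.~Audibert and S.~Bubeck (2009). Minimax policies for adversarial and stochastic bandits. \emph{COLT}.
\item P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E.~Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32.
\item A.~Bakhtiari, K.~Jamieson, T.~Lattimore and L.~Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
\item A.~Basu (2023). Complexity of optimizing over the integers. \emph{Mathematical Programming}. arXiv:2110.06172.
\item A.~Basu, H.~Jiang, P.~Kerger and M.~Molinaro (2023). Information complexity of mixed-integer convex optimization. arXiv:2308.11153.
\item A.~Basu and T.~Oertel (2017). Centerpoints: A link between optimization and convex geometry. \emph{SIAM Journal on Optimization} 27.
\item D.~E.~Bell (1977). A theorem concerning the integer lattice. \emph{Studies in Applied Mathematics} 56.
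\item S.~Bubeck, Y.~T.~Lee and R.~Eldan (2017). Kernel-based methods for bandit convex optimization. \emph{STOC}.
\item H.~Cheng, Y.~Zheng, M.~Molinaro and A.~Basu (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.
\item A.~Yu.~Chirkov, D.~V.~Gribanov, D.~S.~Malyshev, P.~M.~Pardalos, S.~I.~Veselov and N.~Yu.~Zolotykh (2019). On the complexity of quasiconvex integer minimization problem. \emph{Journal of Global Optimization}. arXiv:1807.02790.
\item J.-P.~Doignon (1973). Convexity in cristallographical lattices. \emph{Journal of Geometry} 3.
\item J.~Elton and T.~P.~Hill (1992). Fusions of a probability distribution. \emph{Annals of Probability} 20.
\item E.~Hazan and S.~Kale (2012). Online submodular minimization. \emph{Journal of Machine Learning Research} 13.
\item A.~J.~Hoffman (1979). Binding constraints and Helly numbers. \emph{Annals of the New York Academy of Sciences} 319.
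\item S.~Kale (2014). Multiarmed bandits with limited expert advice. \emph{COLT}.
\item H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet and T.~Goldstein (2017). Training quantized nets: A deeper understanding. \emph{NeurIPS}.
\item H.~Luo, M.~Zhang, P.~Zhao and Z.-H.~Zhou (2022). Corralling a larger band of bandits: A case study on switching regret for linear bandits. \emph{COLT}.
\item H.~E.~Scarf (1977). An observation on the structure of production sets with indivisibilities. \emph{Proceedings of the National Academy of Sciences} 74.
\item B.~Ustun and C.~Rudin (2016). Supersparse linear integer models for optimized medical scoring systems. \emph{Machine Learning} 102.
\item K.~Yokoyama, S.~Ito, T.~Matsuoka, K.~Kimura and M.~Yokoo (2024). Online $L^\natural$-convex minimization. \emph{ECML PKDD}.
\item H.~Zhang, Z.~Zheng and J.~Lavaei (2020). Gradient-based algorithms for convex discrete optimization via simulation. arXiv:2010.16250.
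\item M.~Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
\end{list}

\end{document}
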